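\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\act}{\mathcal{A}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\distr}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\limavg}{\mathsf{LimAvg}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\post}{\mathsf{Post}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\good}{\mathsf{good}}
\newcommand{\bad}{\mathsf{bad}}
\newcommand{\learn}{\mathsf{learn}}
\newcommand{\pfa}{\mathsf{P}}
\newcommand{\pv}{\mathsf{pv}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1}}

\title{Almost-sure Limit-average Constraints in POMDPs:\\
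Beyond Payoff 1 and Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study partially observable Markov decision processes (POMDPs) in which
limit-average constraints must hold with probability~1. Chatterjee and
Chmel\'ik proved that the constraint ``payoff~1'' is EXPTIME-complete for
finite-memory controllers, and that lower thresholds and infinite memory both
lead to undecidability. We extend their positive result in both directions.
(i)~Subject to their constraint on one reward function, the best almost-sure
threshold for a second reward function $c$ can be computed within $d(c)+\eps$.
Here $d(c)$ is the least bias with which $c$ can be estimated from the
observations; it is $0$ for observed rewards. The algorithm takes doubly
exponential time, and near-optimal controllers can need doubly exponential
memory.
(ii)~For infinite-memory controllers, the constraint ``payoff~1'' is
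EXPTIME-complete when reward~1 is statistically distinguishable from lower
rewards.
(iii)~Both results are sharp for every fixed channel that reports rewards to the
controller: an error below the bias of the channel cannot be achieved, and
without distinguishability the problem in~(ii) is undecidable.
\end{abstract}

\section{Introduction}

\noindent{\bf POMDPs with limit-average payoff.}
A partially observable Markov decision process (POMDP) is a finite probabilistic
system whose controller sees an observation of the state in place of the state.
Each step earns a reward in $[0,1]$, and the limit-average payoff of a play is
the lower limit of its average rewards.

\para{Almost-sure semantics.}
A guarantee on the expected payoff says little about the one play that actually
occurs. The almost-sure semantics asks that a constraint on the payoff hold with
probability~1. Following~\cite{CC13}, the constraint is \emph{qualitative} if it
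requires payoff~$1$, and \emph{quantitative} if it requires a given threshold.

\para{Previous results.}
The main theorem of Chatterjee and Chmel\'ik~\cite{CC13} says that almost-sure
winning for the qualitative constraint is EXPTIME-complete under finite-memory
strategies. They also prove undecidability for infinite-memory strategies and for
quantitative constraints. The finite-memory result has been extended to parity
objectives~\cite{CCT} and to games against a perfectly informed
opponent~\cite{CDNV}. These extensions remain qualitative.

The quantitative results we know of concern the expected payoff. Its optimal
value cannot be approximated~\cite{MHC03}, although finite-memory strategies are
near-optimal~\cite{YB08,CSZ22}. Reachability is a special case, so the negative
result persists when rewards are observed. Approximation algorithms exist under
assumptions on the dynamics, such as ergodicity, a Doeblin condition, or
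occasional revelation of the state; see~\cite{ACL26} and its references.
Even-Dar, Kakade and Mansour~\cite{EKM05} learn near-optimal average reward in
connected POMDPs with observed rewards.

\para{Our contributions.}
We make no assumption on the dynamics. We consider instead what the observations
say about the rewards. The \emph{bias} $d(c)\in[0,\frac12]$ of a reward function
$c$ is its distance to the functions that have an unbiased estimator based on the
observations. It is computed by a linear program. It is $0$ if rewards are
observed, and also if Boolean rewards are observed through any informative noisy
channel. Our results are as follows (see Table~\ref{tab}).

\begin{enumerate}
\item \emph{(Quantitative constraints).}
Let $r$ and $c$ be arbitrary reward functions. Consider the supremum of the
$\lambda$ for which a finite-memory strategy ensures $\limavg(r)=1$ and
$\limavg(c)\ge\lambda$ almost surely. The problem of~\cite{CC13} is the case
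$\lambda=0$. We compute the supremum within $d(c)+\eps$, together with a strategy,
in doubly exponential time (Theorem~\ref{thm:main}). Near-optimal strategies can
need doubly exponential memory, even for observed rewards and constant $\eps$
(Theorem~\ref{thm:memory}).

\item \emph{(Infinite-memory strategies).}
For a single quantitative constraint the same approximation holds for arbitrary
strategies. If $d(c)=0$, the two values coincide and an optimal strategy exists
(Theorem~\ref{thm:inf}). The qualitative problem for arbitrary strategies is
EXPTIME-complete if some estimator separates reward~$1$ from the lower rewards
(Theorem~\ref{thm:qual}). This case includes instances that no finite-memory
strategy wins.

\item \emph{(The frontier).}
Fix any finite channel $Q$ through which rewards are reported. Every
approximation error above the bias $d(Q)$ of the channel is achievable, and no
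error below it is. The infinite-memory qualitative problem is decidable exactly
when the signal distribution of reward~$1$ is not a mixture of the others
(Theorem~\ref{thm:frontier}). The model of~\cite{CC13} is that of the channel with
one signal.
\end{enumerate}

\noindent{\em Technical contributions.}
We show that the almost-sure value is determined, up to $\eps$, by finite-horizon
problems in which the initial state is \emph{known}. To realize this optimistic
bound, the controller guesses the state, plays as if the guess were right, and
gives up as soon as its estimated reward falls behind the threshold. The cost of
a wrong guess is independent of the horizon, while the gain from a right guess
grows with it.

Several ingredients come from earlier work. Our labels are a form of the beliefs
and recurrence functions of~\cite{CC13}. Finite-horizon optimization over safe
actions is used in~\cite{CCGK,ACL26}, and value vectors go back to~\cite{SS73}.
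Running sums are monitored in Page's sequential test~\cite{Page} and, for
perfect-information games, in~\cite{BFRR}. Repeated trials without a reset appear
in~\cite{EKM05}. Unbiased reward estimators are standard in partial
monitoring~\cite{PS01}. The memory lower bound uses the idea of Hellman and
Cover~\cite{HC70}, and our undecidability proofs build on the reductions
of~\cite{CC13}.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Almost-sure problem & Result of~\cite{CC13} & With reward channel $Q$\\
\midrule
Qualitative, finite memory & EXPTIME-c. & EXPTIME-c.\\
Qualitative, infinite memory & Undec. &
 \textbf{EXPTIME-c.\ if $Q$ is separating, else undec.}\\
Quantitative, either memory & Undec. &
 \textbf{Approximation threshold exactly $d(Q)$}\\
\bottomrule
\end{tabular}
\caption{Summary of results, with those of this paper in bold.}
\label{tab}
\end{table}

\section{Definitions}

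We write $\distr(X)$ for the set of probability distributions on $X$.

\begin{definition}[POMDP]
A POMDP $G=(S,\act,\delta,\obs,\gamma,s_0)$ has finite sets $S$, $\act$ and $\obs$
of states, actions and observations, a transition function
$\delta:S\times\act\to\distr(S)$, an observation function $\gamma:S\to\obs$, and
an initial state $s_0$. A reward function is a map $S\times\act\to[0,1]$.
\end{definition}

All input numbers are rational. Throughout, $n=|S|$, $p$ is the least positive
transition probability, and $L$ is the bit length of the POMDP with its rewards.

\para{Strategies.}
A strategy is a tuple $\sigma=(\sigma_{\rm upd},\sigma_{\rm act},M,m_0)$ with a
countable memory set $M$. In state $s$ with memory $m$, an action $a$ is drawn
from $\sigma_{\rm act}(m)$, the next state $s'$ from $\delta(s,a)$, and the next
memory from $\sigma_{\rm upd}(m,\gamma(s'),a)$. This defines a Markov chain on
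$S\times M$. Every observation-based strategy has this form, since $M$ may be the
set of histories. The strategy is \emph{finite-memory} if $M$ is finite, and
\emph{pure} if it does not randomize. We write $\sigma[m]$ for $\sigma$ with
initial memory $m$. Plays start in $s_0$ unless stated otherwise.

\para{Objectives and values.}
For a play $s_0a_0s_1a_1\ldots$ let
$\limavg(c)=\liminf_{t\to\infty}\frac1t\sum_{i<t}c(s_i,a_i)$. Given reward
functions $r,c$ and a real $\lambda$, let $\Phi_\lambda$ be the set of plays with
$\limavg(r)=1$ and $\limavg(c)\ge\lambda$. Define
\[
\val(r,c)=\sup\{\lambda \mid \prb^\sigma(\Phi_\lambda)=1
 \text{ for some finite-memory }\sigma\}.
\]
This is $-\infty$ or a number in $[0,1]$. The problem solved in~\cite{CC13} is
whether $\val(r,c)\neq-\infty$. When $r\equiv1$ we write $\val(c)$, and
$\val_\infty(c)$ denotes the same supremum over all strategies.

\begin{definition}[Estimators and bias]
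An \emph{estimator} is a map $\varphi:\obs\times\act\times\obs\to\mathbb Q$. Its
mean is
\[
\bar\varphi(s,a)=\sum_{s'}\delta(s,a)(s')\,\varphi(\gamma(s),a,\gamma(s')).
\]
The \emph{bias} of a reward function $c$ is
$d(c)=\min_\varphi\max_{s,a}|c(s,a)-\bar\varphi(s,a)|$. We call $c$
\emph{estimable} if $d(c)=0$, and \emph{observable} if $c(s,a)$ depends only on
$\gamma(s)$ and $a$.
\end{definition}

Observable rewards are estimable. The constant estimator $\frac12$ gives
$d(c)\le\frac12$. Linear programming finds an optimal estimator in time
$\poly(L)$. The controller can compute
$\varphi_i=\varphi(\gamma(s_i),a_i,\gamma(s_{i+1}))$ along the play.

\para{Basic properties.} We use three standard facts.
\begin{itemize}
\item \emph{Property 1.} In a finite Markov chain, every state can reach a
recurrent class. Inside a recurrent class, every transition of positive
probability almost surely has positive limiting frequency.

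\item \emph{Property 2}~\cite[Theorem~2.18]{HH80}. If $(Z_j)$ is adapted to a
filtration $(\mathcal F_j)$ and $\sum_j\Exp[Z_j^2]/j^2<\infty$, then
$\frac1J\sum_{j\le J}(Z_j-\Exp[Z_j\mid\mathcal F_{j-1}])\to0$ almost surely.
In particular, if $c=\bar\varphi$, then under every strategy
$\limavg(c)=\liminf_t\frac1t\sum_{i<t}\varphi_i$ almost surely.

\item \emph{Property 3}~\cite[Chapter~6, Lemma~3.3]{FW}. Consider a finite Markov
chain with $m$ non-absorbing states, each of which can reach an absorbing state.
Each absorption probability is a ratio of two sums of products of $m$ transition
probabilities, and the sums range over families of forests that do not depend on
these probabilities. So if every transition probability changes by a factor in
$[1/\rho,\rho]$, every absorption probability changes by a factor of at most
$\rho^{2m}$.
\end{itemize}

\section{Finite-memory strategies with Quantitative Constraint}\label{sec:fin}

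In this section we (i)~derive a finite condition that is necessary for almost-sure
winning, (ii)~show that it is sufficient up to a small loss in the threshold,
(iii)~turn it into an algorithm, and (iv)~prove a lower bound on memory.

Until Theorem~\ref{thm:main}, $r$ is arbitrary and $c=\bar\varphi$ is estimable.
The accuracy $\eps$ is the inverse of an integer at least $2$. We set
\begin{equation}\label{eq:const}
B=1+\lceil\max|\varphi|\rceil,\qquad K=n3^n,\qquad
H=\Big\lceil\frac{2nKB^2}{p^K\eps^2}\Big\rceil,\qquad T=\frac{2BH}{\eps}.
\end{equation}

\subsection{Good families of labels}

\para{Labels.}
For $X\subseteq S$, let $\post(X,a,o)$ be the set of states with observation $o$
that have positive probability under $\delta(s,a)$ for some $s\in X$. A
\emph{belief} is a nonempty set of states with a common observation. A
\emph{label} is a pair $q=(Y,R)$, where $Y$ is a belief and $R\subseteq Y$. The
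set $Y$ contains the current state, and $R$ holds the states from which the
controller has promised $r$-reward $1$ forever. There are at most $3^n$ labels.
The initial label is $q_0=(\{s_0\},\emptyset)$. An observation $o$ is
\emph{possible} after $a$ if $\post(Y,a,o)\neq\emptyset$, and the updated label is
then
\[
q\cdot(a,o)=(\post(Y,a,o),\post(R,a,o)).
\]

Let $\W$ be a family of labels. An action $a$ is \emph{allowed} at
$q=(Y,R)\in\W$ if $r(s,a)=1$ for all $s\in R$ and $q\cdot(a,o)\in\W$ for all
possible $o$. The family is \emph{closed} if each of its labels has an allowed
action. A \emph{$\W$-strategy from $q$} is a strategy that, started in any state
of $Y$, almost surely plays only actions allowed at the successively updated
label.

\para{The graph of a closed family.}
Its vertices are the pairs $(s,q)$ with $q=(Y,R)\in\W$ and $s\in Y$, so there are
at most $K$ of them. It has two kinds of edges:
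\begin{itemize}
\item a \emph{step edge} $(s,q)\to(s',q\cdot(a,\gamma(s')))$, if $a$ is allowed at
$q$ and $\delta(s,a)(s')>0$;
\item a \emph{promotion edge} $(s,(Y,R))\to(s,(Y,R\cup\{s\}))$, if the new label
is in $\W$.
\end{itemize}
A vertex is \emph{committed} if $s\in R$. Every successor of a committed vertex is
committed.

Let $w_t(s,q)$ be the largest expected total $c$-reward that a $\W$-strategy from
$q$ collects in $t$ steps when started in $s$. The maximum is attained by a pure
$\W$-strategy, because fixing the random choices in advance expresses any
$\W$-strategy as an average of pure ones.

\para{Plans.}
We approximate $w_t$ on a grid. For $q=(Y,R)\in\W$ define sets $\Gamma_t(q)$ of
vectors indexed by $Y$. The set $\Gamma_0(q)$ contains only the zero vector. A
vector of $\Gamma_{t+1}(q)$ is obtained by choosing an allowed action $a$ and, for
every possible $o$, a vector $\alpha_o\in\Gamma_t(q\cdot(a,o))$, and putting
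\[
\alpha(s)=\Big\lfloor c(s,a)+\sum_{s':\,\delta(s,a)(s')>0}
 \delta(s,a)(s')\,\alpha_{\gamma(s')}(s')\Big\rfloor_\eps .
\]
Here $\lfloor\cdot\rfloor_\eps$ rounds down to a multiple of $\eps$. For each
vector we record one such choice. The \emph{plan} $(t+1,q,\alpha)$ plays $a$ and,
on observing $o$, continues as the plan $(t,q\cdot(a,o),\alpha_o)$. Let
$u_t(s,q)=\max\{\alpha(s)\mid\alpha\in\Gamma_t(q)\}$.

\begin{lemma}\label{lem:plans}
Let $\W$ be closed.
\begin{enumerate}
\item Started in $s$, the plan $(t,q,\alpha)$ collects expected $c$-reward at
least $\alpha(s)$ in $t$ steps.
\item We have $u_t(s,q)\ge w_t(s,q)-\eps t$.
\item There are $(T/\eps)^{O(n)}$ plans with $t\le T$, and they can be computed in
time $(T/\eps)^{O(n)}\poly(L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item~1 follows by induction on $t$, since we round down. Each rounding loses less
than $\eps$. So a second induction gives, for every pure $\W$-strategy from $q$,
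a vector of $\Gamma_t(q)$ that is at least its vector of expected $t$-step rewards
minus $\eps t$ in every coordinate. This proves item~2.

All entries are multiples of $\eps$ in $[0,T]$. The sets $\post(Y,a,o)$ are
disjoint for different $o$, so a tuple $(\alpha_o)_o$ has at most $n$ entries in
total. Hence for each $t$, $q$ and $a$ there are at most $(T/\eps+1)^n$ tuples to
enumerate. This proves item~3.
\end{proof}

\begin{definition}[Good family]
Let $\lambda\in[0,1]$. A family $\W$ is \emph{$(\lambda,\eps)$-good} if it is
closed and every vertex of its graph can reach a committed vertex $(s,q)$ with
$u_T(s,q)\ge(\lambda-\eps)T$.
\end{definition}

Say that a strategy \emph{witnesses} $(Y,R)$ for $\lambda$ if it satisfies
$\Phi_\lambda$ almost surely from every state of $Y$, and almost surely receives
only $r$-rewards $1$ from every state of $R$. Let $\Win_\lambda$ be the family of
labels with a finite-memory witness. When $r\equiv1$, let $\Win^\infty_\lambda$ be
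the family of labels with an arbitrary witness.

\begin{lemma}\label{lem:nec}
Let $\lambda\in[0,1]$. Let $\W=\Win_\lambda$, or let $r\equiv1$ and
$\W=\Win_\lambda^\infty$. Then $\W$ is closed, and for every $t\ge1$ every vertex
can reach a committed vertex at which $w_t\ge\lambda t$. In particular, $\W$ is
$(\lambda,\eps)$-good for every $\eps$.
\end{lemma}
\begin{proof}
Suppose that $\sigma[m]$ witnesses $q=(Y,R)$. Let $a$ have positive probability
under $\sigma_{\rm act}(m)$, let $o$ be possible, and let $m'$ have positive
probability under $\sigma_{\rm upd}(m,o,a)$. For each $s'\in\post(Y,a,o)$, the
pair $(s',m')$ is reached with positive probability from $(s,m)$ for some
$s\in Y$. The same holds with $R$ in place of $Y$. Since $\Phi_\lambda$ does not
depend on finite prefixes, $\sigma[m']$ witnesses $q\cdot(a,o)$. Also $r(s,a)=1$
for $s\in R$. Hence $a$ is allowed. It follows that $\W$ is closed, that along any
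play the current continuation of a witness witnesses the current label, and that
every witness of $q$ is a $\W$-strategy from $q$.

Fix a vertex $(s,q)$ and a witness $\sigma[m]$ of $q$. We first reach a committed
vertex. In the finite-memory case, take a path of the Markov chain from $(s,m)$ to
a recurrent state $(s_1,m_1)$. It yields a path of step edges to a vertex
$(s_1,(Y_1,R_1))$ whose label is witnessed by $\sigma[m_1]$. From $(s_1,m_1)$ we
have $\limavg(r)=1$ almost surely. By Property~1, no $r$-reward below $1$ ever
occurs from there. In the case $r\equiv1$ this last statement is trivial, and we
take the empty path. In both cases $\sigma[m_1]$ witnesses
$q_1=(Y_1,R_1\cup\{s_1\})$, so a promotion edge leads to the committed vertex
$(s_1,q_1)$.

Let $U$ be the maximum of $w_t$ over the vertices reachable from $(s_1,q_1)$, all
of which are committed. Run $\sigma[m_1]$ from $s_1$ and cut the play into blocks
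of $t$ steps. Given the state, memory and label at the start of a block, the
continuation is a $\W$-strategy from that label. So each block has expected
$c$-reward at most $U$. Fatou's lemma gives
$\lambda\le\Exp[\limavg(c)]\le U/t$. The last assertion follows with $t=T$ from
Lemma~\ref{lem:plans}.
\end{proof}

\subsection{Strategy complexity}

Fix a $(\lambda,\eps)$-good family $\W$, and put
$X_i=\varphi_i-(\lambda-2\eps)$. Since $\lambda-2\eps\in[-1,1]$, we have
$|X_i|\le B$. Goodness provides plans with a high expected reward. We first
extract plans that, with a probability independent of $H$, never fall behind. The
next lemma is the usual count of ladder points.

\begin{lemma}\label{lem:ladder}
Let $x_0,\dots,x_{T-1}\le B$ be reals. Call $k\in\{0,\dots,T-1\}$ a \emph{ladder
point} if $x_k+\dots+x_j\ge0$ for all $j$ with $k\le j<T$. There are at least
$(x_0+\dots+x_{T-1})/B$ ladder points.
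\end{lemma}
\begin{proof}
Let $y_k=\sum_{i<k}x_i$ and $z_k=\min_{k\le j\le T}y_j$. The sequence $z_k$ is
nondecreasing, with $z_0\le0$ and $z_T=y_T$. If $z_k<z_{k+1}$, then $z_k=y_k$.
In that case $k$ is a ladder point and $z_{k+1}-z_k\le y_{k+1}-y_k\le B$. Summing
over $k$ proves the claim.
\end{proof}

A run of a plan \emph{passes} if the sums $X_0+\dots+X_j$, counted from the start
of the run, are nonnegative for all $j<H$.

\begin{lemma}\label{lem:test}
For every vertex $v$ there are a path $\pi_v$ with fewer than $K$ edges from $v$
to a committed vertex $(s^*,q^*)$, and a plan $\nu_v=(t,q^*,\alpha)$ with
$H\le t\le T$, such that $\nu_v$ started in $s^*$ passes with probability at least
$\eps/(2B)$.
\end{lemma}
\begin{proof}
From $v$ we can reach a committed vertex $(s',q')$ with a plan $(T,q',\alpha')$
such that $\alpha'(s')\ge(\lambda-\eps)T$. Run this plan from $s'$. By
Lemma~\ref{lem:plans} and $c=\bar\varphi$, we have $\Exp\sum_{i<T}X_i\ge\eps T$.
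By Lemma~\ref{lem:ladder}, the expected number of ladder points is at least
$\eps T/B=2H$. Fewer than $H$ indices exceed $T-H$. So some index $k\le T-H$ is a
ladder point with probability at least $H/T=\eps/(2B)$.

The state and the remaining plan at time $k$ determine the distribution of the
rest of the run. By averaging, some state $s^*$ and some plan $(T-k,q^*,\alpha)$
occur together at time $k$ with positive probability and have passing probability
at least $\eps/(2B)$. The vertex $(s^*,q^*)$ is reachable from $(s',q')$, so it is
committed. Let $\pi_v$ be a shortest path from $v$ to it.
\end{proof}

\para{Rounds.}
The controller maintains a label. A round that starts with label $q=(Y,R)\in\W$
has three phases.
\begin{enumerate}
\item \emph{(Guess).} Draw $\hat s$ uniformly from $Y$, and let $v=(\hat s,q)$.
\item \emph{(Approach).} Process the edges of $\pi_v$ in order. For a promotion
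edge, adopt the label of its target; this takes no time. For a step edge, play its
action and update the label with the observation received. If this observation is
not that of the target of the edge, end the round.
\item \emph{(Test).} The label is now $q^*$. Run $\nu_v$, updating the label, and
keep the sum of the $X_i$ since the start of the test. End the round as soon as
the sum is negative, and at the latest after $H$ steps.
\end{enumerate}
Whether or not the guess is right, only allowed actions are played, the label
stays in $\W$, and its first component contains the true state. Once the true
state is in the second component, it stays there and all later $r$-rewards are
$1$. A round lasts between $1$ and $K+H$ steps. Its \emph{gain} is
$Z=\sum_i(\varphi_i-\lambda+3\eps)=\sum_i(X_i+\eps)$, summed over its steps.

\begin{lemma}\label{lem:round}
Whichever state of $Y$ is the true one, the round ends with the true state in the
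second component of the label with probability at least $p^K/n$, and
$\Exp[Z]\ge0$.
\end{lemma}
\begin{proof}
With probability at least $p^K/n$, the guess is right and the true state follows
$\pi_v$. Since $\pi_v$ ends in a committed vertex, this proves the first claim.

The approach has at most $K-1$ steps. The sum of the $X_i$ over the test is at
least $-B$, since it is nonnegative before the last step. So $Z\ge-BK$ always. If
the test passes, then $Z\ge-BK+\eps H$. By Lemma~\ref{lem:test} this happens with
probability at least $(p^K/n)\cdot\eps/(2B)$. Therefore
\[
\Exp[Z]\ \ge\ -BK+\frac{p^K\eps^2H}{2nB}\ \ge\ 0
\]
by the choice of $H$ in~\eqref{eq:const}.
\end{proof}

We allow the accuracy to vary between rounds, as this is needed in
Section~\ref{sec:inf}. Write $H(\eps)$ for the number $H$ in~\eqref{eq:const}.

\begin{lemma}\label{lem:concat}
Let $\eps_j\to\eps_\infty$ and $H(\eps_j)=O(j^{1/4})$, and let $\W$ be
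$(\lambda,\eps_j)$-good for every $j$. Start from a label $(Y,R)\in\W$ and a state
of $Y$, and play rounds forever, the $j$-th with accuracy $\eps_j$. Then
$\Phi_{\lambda-3\eps_\infty}$ holds almost surely.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:round}, the true state almost surely enters the second component
of the label. Hence $\limavg(r)=1$.

Let $Z_j$ and $\ell_j$ be the gain and length of round $j$, and let
$t_J=\ell_1+\dots+\ell_J\ge J$. We have $|Z_j|=O(j^{1/4})$, and $Z_j$ has
nonnegative conditional expectation given the earlier rounds. By Property~2,
almost surely $\sum_{j\le J}Z_j\ge-o(J)$. Thus
\[
\sum_{i<t_J}(\varphi_i-\lambda)=\sum_{j\le J}Z_j-3\sum_{j\le J}\eps_j\ell_j
\ \ge\ -3\eps_\infty t_J-o(t_J).
\]
Within round $J+1$ the left-hand sum changes by $O(J^{1/4})=o(t_J)$. So the lower
limit of the averages of the $\varphi_i$ is at least $\lambda-3\eps_\infty$. By
Property~2 it equals $\limavg(c)$ almost surely.
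\end{proof}

Let $\Delta$ be the least common denominator of the values of $\varphi$.

\begin{lemma}\label{lem:suff}
If $q_0$ belongs to a $(\lambda,\eps)$-good family, then a finite-memory strategy
ensures $\Phi_{\lambda-3\eps}$ almost surely. If $\lambda$ is a multiple of
$\eps$, the strategy has $\Delta(T/\eps)^{O(n)}$ memory states and can be computed
from the family in time polynomial in this bound and $L$.
\end{lemma}
\begin{proof}
Play one allowed action, and then play rounds with the constant accuracy $\eps$.
The extra step makes the initial memory deterministic; guesses and promotions are
then carried out inside memory updates. Lemma~\ref{lem:concat} shows that the
strategy wins.

During an approach the memory stores $v$ and a position on $\pi_v$. During a test
it stores the remaining plan, the number of steps taken, and the running sum. The
sum has at most $H$ terms from a finite set, so the memory is finite. If $\lambda$
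is a multiple of $\eps$, the sum is a multiple of $\eps/\Delta$ in $[0,BH]$. With
Lemma~\ref{lem:plans} this gives the bound.

All passing probabilities can be computed exactly by backward induction over the
pairs of a state and a test memory. The numbers involved have $H\cdot\poly(L)$
bits. A graph search then finds $\pi_v$ and $\nu_v$ for every $v$.
\end{proof}

\subsection{Computational complexity}

\begin{lemma}\label{lem:greatest}
There is a greatest $(\lambda,\eps)$-good family. For $\lambda$ a multiple of
$\eps$, it can be computed in time $(T/\eps)^{O(n)}\poly(L)$. For $\lambda=0$,
time $9^n\poly(L)$ suffices.
\end{lemma}
\begin{proof}
Start with all labels and repeat the following until nothing changes. If some
label has no allowed action, remove it. Otherwise the family is closed; compute
$u_T$, and remove every label $q$ for which some vertex $(s,q)$ cannot reach a
committed vertex with $u_T\ge(\lambda-\eps)T$. There are at most $3^n+1$
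iterations, and the final family is good.

Enlarging a family can only enlarge the sets of allowed actions, the graph, and
the sets $\Gamma_t(q)$. So, by induction, no label of a good family is ever
removed. The time bound follows from Lemma~\ref{lem:plans}. For $\lambda=0$ the
condition on $u_T$ is vacuous, and each iteration takes time $3^n\poly(L)$.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $G$ be a POMDP with $n$ states, and let $r$ and $c$ be arbitrary reward
functions.
\begin{enumerate}
\item Whether $\val(r,c)\ne-\infty$ can be decided in time $9^n\poly(L)$.
\item Suppose that $\val(r,c)\ne-\infty$, and let $\eta\in(0,1)$ be rational. In
time $2^{3^n\poly(L)}\cdot\eta^{-O(n)}$ (apart from reading $\eta$) one can
compute a number $\hat v$ with
\[
|\hat v-\val(r,c)|\le d(c)+\eta,
\]
and a finite-memory strategy that almost surely ensures $\limavg(r)=1$ and
$\limavg(c)\ge\val(r,c)-2d(c)-\eta$.
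\end{enumerate}
In particular, if $c$ is estimable, the value can be computed to any precision.
\end{theorem}
\begin{proof}
The question in item~1 does not depend on $c$, so take $c\equiv0$. By
Lemmas~\ref{lem:nec} and~\ref{lem:suff}, the answer is yes if and only if $q_0$
belongs to the greatest $(0,\frac12)$-good family. Lemma~\ref{lem:greatest} gives
the time bound.

For item~2 let $\eps=1/\lceil8/\eta\rceil$, and suppose first that $c$ is
estimable. Compute the largest $\hat\lambda\in\{0,\eps,2\eps,\dots,1\}$ such that
$q_0$ belongs to a $(\hat\lambda,\eps)$-good family. It exists by
Lemma~\ref{lem:nec}. Lemma~\ref{lem:suff} provides a strategy for
$\Phi_{\hat\lambda-3\eps}$. If $\val(r,c)>\hat\lambda+\eps$, then
$q_0\in\Win_{\hat\lambda+\eps}$, and Lemma~\ref{lem:nec} contradicts the choice of
$\hat\lambda$. Hence
\[
\hat\lambda-3\eps\ \le\ \val(r,c)\ \le\ \hat\lambda+\eps .
\]
So $\hat\lambda$ has error at most $3\eps$, and the strategy loses at most
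$4\eps$.

For general $c$, compute an optimal estimator $\varphi$ and let
$c'=(\bar\varphi+\frac12)/2$. Since $d(c)\le\frac12$, the function $c'$ has values
in $[0,1]$, and it is estimable. On every play,
\begin{equation}\label{eq:lip}
\big|\limavg(c)-\big(2\,\limavg(c')-\tfrac12\big)\big|\le d(c).
\end{equation}
The same inequality therefore holds for the values. Apply the first case to $c'$
and output $\hat v=2\hat\lambda-\frac12$. The error is at most $d(c)+6\eps$, and
the strategy loses at most $2d(c)+8\eps$.

Finally, $B$, $\Delta$ and $1/p$ are at most $2^{\poly(L)}$.
By~\eqref{eq:const}, $\Delta(T/\eps)^{O(n)}$ is at most
$2^{3^n\poly(L)}\eta^{-O(n)}$.
\end{proof}

Item~1 is the EXPTIME upper bound of~\cite{CC13}, and item~2 is the extension.

\begin{remark}
Approximation cannot be replaced by exact comparison, even for observable
rewards. We adapt the reduction of~\cite[Section~4]{CC13}. It is undecidable
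whether a probabilistic finite automaton (PFA) accepts some word with probability
above $\frac12$~\cite{Paz}. Give all states of the PFA one observation and reward
$\frac12$. Add an action $\$$ that leads from final states to a state $\good$ with
reward $1$, and from the others to a state $\bad$ with reward $0$. These two states
have their own observations and return to the initial state under every action.
If such a word $w$ exists, repeating $w\$\$$ gives $\val(c)>\frac12$ by the law of
large numbers. Otherwise the expected reward of every step is at most $\frac12$,
and $\val_\infty(c)\le\frac12$ by Fatou's lemma.
\end{remark}

\subsection{Doubly exponential memory is necessary}

Exponential memory suffices for the qualitative constraint~\cite{CC13}. We show
that this fails for quantitative constraints. The controller must learn a hidden
bit from doubly exponentially weak signals and then place a long bet on it.

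\para{Construction.}
Let $k\ge4$, $N=2^k$ and $\xi=2^{-(N-1)}$. The POMDP $G_k$ has an initial state,
an absorbing state $\bot$, and $32k$ states $(\mu,z,i,b,h)$. Here
$\mu\in\{\learn_0,\learn_1,\good,\bad\}$ is the mode, $z\in\{0,1\}$ is a displayed
signal, $i\in\{1,\dots,k\}$ is a bit position, $b\in\{0,1\}$ is the value of that
bit in a counter, and $h\in\{0,1\}$ is a token. The observation shows $z$ and the
mode, except that $\learn_0$ and $\learn_1$ look the same. The two other states
have their own observations. The reward $c$ is $1$ in mode $\good$ and $0$
elsewhere, so it is observable.

To \emph{start a cycle} in mode $\mu$ with display $z$ is to move to
$(\mu,z,i,0,1)$ with $i$ uniform. To \emph{start an episode} is to draw
$x\in\{0,1\}$ uniformly and start a cycle in mode $\learn_x$ with display $0$. In
the initial state every action starts an episode. The actions are as follows.
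\begin{itemize}
\item The action $\mathsf{inc}_j$, for $1\le j\le k$, leads to $\bot$ if $i<j$ and
$b=0$, or if $i=j$ and $b=1$. Otherwise it flips $b$ if $i\le j$, sets $z$ to $0$,
and keeps $\mu$ and $i$. A token $h=1$ survives with probability $\frac12$ in the
learning modes and $\frac18$ in the other modes. In all other cases $h$ becomes
$0$.
\item The \emph{closing} actions $\mathsf{more}$, $\mathsf{guess}_0$ and
$\mathsf{guess}_1$ lead to $\bot$ if $b=0$. Let $b=1$.
\begin{itemize}
\item In mode $\learn_x$, the action $\mathsf{more}$ starts a cycle in the same
mode. The display is $x$ if $h=1$ and is uniform if $h=0$.
\item In mode $\learn_x$, the action $\mathsf{guess}_y$ starts a cycle with
display $0$, in mode $\good$ if $y=x$ and in mode $\bad$ otherwise.
\item In modes $\good$ and $\bad$, every closing action starts an episode if
$h=1$. If $h=0$, it starts a cycle in the same mode with display $0$.
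\end{itemize}
\end{itemize}

\begin{lemma}\label{lem:forced}
Under a strategy that almost surely avoids $\bot$, every cycle consists of $N-1$
increments and one closing action. Each $\mathsf{more}$ in mode $\learn_x$
displays $x$ with probability $(1+\xi)/2$, independently of the earlier displays
and of the memory. After a guess, the number of cycles until the next episode is
geometric with mean $\xi^{-3}$, independently of the past.
\end{lemma}
\begin{proof}
Call an action \emph{correct}, after $t$ increments in the current cycle, if
$t<N-1$ and it is $\mathsf{inc}_j$ for the lowest zero bit $j$ of $t$, or if
$t=N-1$ and it is a closing action. While play is correct, $b$ is bit $i$ of $t$,
and the observations inside the cycle depend on neither $i$ nor $h$. Thus $i$ is
uniform given everything the controller knows. An incorrect action leads to
$\bot$ for some $i$, so it is never played. The token survives a cycle with
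probability $\xi$ in the learning modes and $\xi^3$ in the others, independently
of the closing action. The claims follow.
\end{proof}

\begin{theorem}[Strategy complexity]\label{thm:memory}
The POMDP $G_k$ has $32k+2$ states and observable rewards, and
$\val(c)\ge\frac9{10}$. Every strategy that almost surely ensures
$\limavg(c)\ge\frac23$ has at least $2^{2^k-5}$ memory states.
\end{theorem}
\begin{proof}
For the first claim, play correctly, collect $20\xi^{-2}$ displays in each
episode, and guess their majority. By Chebyshev's inequality the guess is wrong
with probability at most $\frac1{20}$. By the law of large numbers, almost surely
\[
\limavg(c)\ \ge\ \frac{19}{20}\cdot\frac{\xi^{-3}}{20\xi^{-2}+1+\xi^{-3}}
\ \ge\ \frac9{10}.
\]

Now let a strategy with $m$ memory states ensure $\limavg(c)\ge\frac23$ almost
surely. It avoids $\bot$, so Lemma~\ref{lem:forced} applies, and it almost surely
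makes a guess in every episode. Given the hidden bit $x$, the memory states at the
starts of the learning cycles of an episode, followed by the guess, form a Markov
chain. It has at most $m$ non-absorbing states and two absorbing states. Its
initial distribution does not depend on $x$. Its transition probabilities depend
on $x$ only through one display, so those for $x=0$ and $x=1$ differ by a factor
of at most $\rho=(1+\xi)/(1-\xi)$.

By Property~3, the probability of guessing $y$ when $x=y$ is at most $\rho^{2m}$
times the probability of guessing $y$ when $x\ne y$. Hence, given the earlier
episodes, the guess is right with probability at most
$\theta=\rho^{2m}/(1+\rho^{2m})$.

Let $I_j$ indicate that guess $j$ is right, and let $D_j$ be the number of steps
then spent in mode $\good$ or $\bad$. The variables $(I_j-\theta)D_j$ have bounded
second moments and nonpositive conditional expectations. By Property~2, almost
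surely $\sum_{j\le J}I_jD_j\le\theta\sum_{j\le J}D_j+o(J)$. The left side is the
reward of the first $J$ episodes, and these last at least $\sum_{j\le J}D_j\ge J$
steps. So $\frac23\le\limavg(c)\le\theta$, which gives $\rho^{2m}\ge2$. As
$\ln\rho\le3\xi$, we obtain $m\ge1/(9\xi)\ge2^{N-5}$.
\end{proof}

Thus every algorithm that lists the memory states of a near-optimal strategy
needs doubly exponential time, as that of Theorem~\ref{thm:main} does.

\section{Infinite-memory strategies}\label{sec:inf}

In this section we apply Section~\ref{sec:fin} with $r\equiv1$.

\subsection{Quantitative constraint}

\begin{lemma}\label{lem:attain}
Let $c$ be estimable. If $q_0$ belongs to a family that is $(\lambda,\eps)$-good
for every $\eps$, then some strategy ensures $\limavg(c)\ge\lambda$ almost surely.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:concat} with $\eps_j$ tending to $0$ so slowly that
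$H(\eps_j)=O(j^{1/4})$.
\end{proof}

\begin{theorem}\label{thm:inf}
If $c$ is estimable, then $\val_\infty(c)=\val(c)$, and some strategy ensures
$\limavg(c)\ge\val(c)$ almost surely. For arbitrary $c$, the number $\hat v$ of
Theorem~\ref{thm:main} is within $d(c)+\eta$ of $\val_\infty(c)$.
\end{theorem}
\begin{proof}
Let $c$ be estimable and $\lambda^*=\val_\infty(c)$. The case $\lambda^*=0$ is
trivial, so let $\lambda^*>0$. The families $\Win^\infty_\lambda$ decrease as
$\lambda$ grows, and there are finitely many families. So they equal one family
$\W$ for all $\lambda<\lambda^*$ close to $\lambda^*$, and $q_0\in\W$.

Fix $\eps$. By Lemma~\ref{lem:nec}, $\W$ is $(\lambda,\eps)$-good for all these
$\lambda$. Its graph is finite, and $T$ and $u_T$ do not depend on $\lambda$.
Hence $\W$ is $(\lambda^*,\eps)$-good. Since $\eps$ was arbitrary,
Lemma~\ref{lem:suff} gives $\val(c)\ge\lambda^*$, and Lemma~\ref{lem:attain} gives
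an optimal strategy. The last claim follows from~\eqref{eq:lip} and
$\val_\infty(c')=\val(c')$.
\end{proof}

\subsection{Qualitative constraint}

\begin{definition}
A reward function $g$ is \emph{detectable} if there is an estimable reward
function $c$ such that $c(s,a)=1$ exactly when $g(s,a)=1$.
\end{definition}

For detectable rewards, infinite memory is strictly more powerful than finite
memory.

\begin{example}
A hidden bit $x$ is drawn once. The actions are $0$ and $1$, and the reward is $1$
if the action equals $x$ and $0$ otherwise. The next observation shows this
reward, flipped with probability $\frac14$. The estimator that maps a displayed
$1$ to $\frac32$ and a displayed $0$ to $-\frac12$ is unbiased. Each step gives an
independent vote that equals $x$ with probability $\frac34$, so following the
majority yields payoff $1$ almost surely. Under a finite-memory strategy, the
graph of possible memory transitions is the same for both values of $x$. A
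reachable bottom component plays some action with positive frequency, and this
action is wrong for one value of $x$. So no finite-memory strategy wins.
\end{example}

Let $g$ be detectable, with $c$ as in the definition. Both $\limavg(g)=1$ and
$\limavg(c)=1$ say that the steps with $g<1$ have density $0$. So we may work
with $c$.

As $r\equiv1$, the second component of a label does not restrict the actions. We
identify a family $\B$ of beliefs with the family of all labels $(Y,R)$ such that
$Y\in\B$, and we write its vertices as $(s,Y)$. Any vertex can be made committed
by a promotion.

\para{Lossless vertices.}
Let $\B$ be closed. Let $F_0$ be the set of pairs $(Y,X)$ with $Y\in\B$ and
$X\subseteq Y$. Let $F_{t+1}$ consist of those pairs for which some action $a$
allowed at $Y$ satisfies $g(s,a)=1$ for all $s\in X$, and
$(\post(Y,a,o),\post(X,a,o))\in F_t$ for all possible $o$. These sets decrease, so
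they are constant from $t=3^n$ on.

By induction, $(Y,X)\in F_t$ if and only if some pure $\B$-strategy from $Y$
surely earns reward $1$ in each of the first $t$ steps from every state of $X$. In
particular, $w_t(s,Y)=t$ if and only if $(Y,\{s\})\in F_t$. Call $(s,Y)$
\emph{lossless} if $(Y,\{s\})\in F_{3^n}$. Call $\B$ \emph{perfect} if it is closed
and every vertex can reach a lossless vertex.

\begin{lemma}\label{lem:perfect}
Some strategy ensures $\limavg(g)=1$ almost surely if and only if $\{s_0\}$
belongs to a perfect family.
\end{lemma}
\begin{proof}
If such a strategy exists, then $\Win^\infty_1$ is a family of beliefs containing
$\{s_0\}$. It is perfect by Lemma~\ref{lem:nec} with $\lambda=1$ and $t=3^n$.

Conversely, a lossless vertex has $w_t=t$ for all $t$. By Lemma~\ref{lem:plans} it
has $u_T\ge(1-\eps)T$ for every $\eps$. So a perfect family is $(1,\eps)$-good for
every $\eps$, and Lemma~\ref{lem:attain} applies.
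\end{proof}

\begin{theorem}\label{thm:qual}
For detectable reward functions $g$, the existence of an arbitrary strategy that
ensures $\limavg(g)=1$ almost surely is EXPTIME-complete. It can be decided in
time $2^{O(n)}\poly(L)$.
\end{theorem}
\begin{proof}
The allowed actions, the graph and the lossless vertices all grow with $\B$. So
the removal procedure of Lemma~\ref{lem:greatest}, with lossless vertices as
targets, computes the greatest perfect family. It has at most $2^n+1$ iterations,
each taking time $2^{O(n)}\poly(L)$. Lemma~\ref{lem:perfect} gives the upper
bound.

Almost-sure safety in POMDPs is EXPTIME-hard (\cite{Reif84};
see~\cite[Section~3.3]{CC13}). Merge the unsafe states into one absorbing state
with its own observation and reward $0$, and give all other states reward $1$.
These rewards are observable, and payoff $1$ can be ensured almost surely exactly
when safety can.
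\end{proof}

The instances of the last reduction have value $0$ or $1$. So approximating
$\val(c)$ with error below $\frac12$ is EXPTIME-hard for observable rewards.

\section{The decidability frontier}

We now show that the bias in Theorem~\ref{thm:main} and the hypothesis of
Theorem~\ref{thm:qual} are sharp for every way of reporting rewards through a
memoryless finite channel.

\begin{definition}[Reward channel]
A \emph{channel} is a map $Q:V\to\distr(\Sigma)$ with rational probabilities,
where $V\subseteq[0,1]$ is a finite set of rational rewards and $\Sigma$ is a
finite set of signals. Its \emph{bias} is
\[
d(Q)=\min_{\psi:\Sigma\to\mathbb Q}\ \max_{v\in V}
 \Big|v-\sum_zQ(v)(z)\,\psi(z)\Big|.
\]
If $1\in V$, the channel is \emph{separating} when $Q(1)$ is not a convex
combination of the $Q(v)$ with $v<1$.
\end{definition}

Let $G$ be a POMDP with rewards $c$ in $V$. The POMDP $G^Q$ has states
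$(s,z)\in S\times\Sigma$, observations $(\gamma(s),z)$, rewards $c(s,a)$, and an
arbitrary fixed initial signal. Action $a$ leads from $(s,z)$ to $(s',z')$ with
probability $\delta(s,a)(s')\cdot Q(c(s,a))(z')$.

For a PFA $\pfa$, let $\pv(\pfa)$ be the supremum of the acceptance probabilities
of its words. We use two known results. For every $\beta\in(0,\frac12)$, no
algorithm distinguishes $\pv(\pfa)\ge1-\beta$ from
$\pv(\pfa)\le\beta$~\cite{CL89,MHC03}. And it is undecidable whether
$\pv(\pfa)=1$~\cite{GO10}.

\para{Reduction.}
We start from a variant of the construction in~\cite[Section~5]{CC13}. The POMDP
$G_\pfa$ has one observation, the states and transitions of $\pfa$, two new states
$\good$ and $\bad$, and a new action $\$$. This action leads from final states to
$\good$, from the other states of $\pfa$ to $\bad$, and from $\good$ and $\bad$ to
the initial state. The letters of $\pfa$ loop on $\good$ and $\bad$. The reward $g$
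is $1$ in $\good$ and $0$ elsewhere.

\begin{lemma}\label{lem:blind}
In $G_\pfa$ we have $\val(g)=\val_\infty(g)=\pv(\pfa)$. Some strategy ensures
$\limavg(g)=1$ almost surely if and only if $\pv(\pfa)=1$.
\end{lemma}
\begin{proof}
Given the actions played so far, the probability of being in $\good$ is $0$ or the
acceptance probability of a word. By Fatou's lemma, $\val_\infty(g)\le\pv(\pfa)$.
Let $a$ be a letter. Repeating $w\,\$\,a^k\,\$$ almost surely yields the acceptance
probability of $w$ times $(k+1)/(|w|+k+2)$. Hence $\val(g)\ge\pv(\pfa)$.

If $\pv(\pfa)=1$, choose words $w_i$ accepted with probability at least
$1-2^{-i}$. Play the blocks $w_i\,\$\,a^{k_i}\,\$$ in order, with
$k_i=i(|w_i|+|w_{i+1}|+2)$. By the Borel--Cantelli lemma, almost surely all but
finitely many blocks reach $\good$. The steps with reward $0$ then have density
$0$.
\end{proof}

\begin{lemma}\label{lem:hide}
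Let $\mu^+,\mu^-\in\distr(V)$ be rational, with means $m^+>m^-$, and suppose that
$\sum_v\mu^+(v)Q(v)=\sum_v\mu^-(v)Q(v)$. From $\pfa$ one can construct a POMDP $G$
with rewards $c$ in $V$ such that, in $G^Q$,
\[
\val(c)=\val_\infty(c)=m^-+(m^+-m^-)\,\pv(\pfa).
\]
Moreover, some strategy ensures $\limavg(c)\ge m^+$ almost surely in $G^Q$ if and
only if $\pv(\pfa)=1$.
\end{lemma}
\begin{proof}
The states of $G$ are the pairs $(s,v)$, where $s$ is a state of $G_\pfa$ and
$v\in V$ is the reward. There is one observation. The first component moves as in
$G_\pfa$. At each step the second component is drawn afresh, from $\mu^+$ if the
new first component is $\good$ and from $\mu^-$ otherwise. Its initial value is
arbitrary. By Property~2, under every strategy for $G^Q$,
\[
\limavg(c)=m^-+(m^+-m^-)\,\limavg(g)\qquad\text{almost surely}.
\]

The second component at time $t$ affects only the signal shown at time $t+1$. For
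$t\ge1$, condition on the first components up to time $t+1$, the actions up to
time $t$, and the earlier signals. This signal then has distribution
$\sum_v\mu^{\pm}(v)Q(v)$, which is the same for both signs. The signal at time $1$
also has a fixed distribution. So a strategy for $G_\pfa$ can generate the signals
itself and simulate any strategy for $G^Q$, with the same distribution of first
components. Conversely, a strategy for $G^Q$ can ignore the signals. Now apply
Lemma~\ref{lem:blind}.
\end{proof}

\begin{theorem}\label{thm:frontier}
Fix a channel $Q$, and consider the POMDPs of the form $G^Q$.
\begin{enumerate}
\item For every $e>d(Q)$, the values $\val(c)$ and $\val_\infty(c)$ can be
computed within error $e$. For $e<d(Q)$, neither can.
\item Let $1\in V$ and $V\ne\{1\}$. The existence of an arbitrary strategy that
ensures $\limavg(c)=1$ almost surely is EXPTIME-complete if $Q$ is separating, and
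undecidable otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
(1)~Applying $\psi$ to the new signal defines an estimator in $G^Q$, so
$d(c)\le d(Q)$. The positive claim follows from Theorems~\ref{thm:main}
and~\ref{thm:inf}.

Let $0\le e<d(Q)$. Linear programming duality gives
\[
d(Q)=\max\Big\{\sum_vy_v\,v\ \Big|\ \sum_vy_vQ(v)=0,\ \sum_v|y_v|\le1\Big\}.
\]
Take a rational optimal $y$. It has $\sum_v|y_v|=1$ because $d(Q)>0$. Summing the
equality constraint over all signals gives $\sum_vy_v=0$. So twice the positive
part and twice the negative part of $y$ are distributions $\mu^+$ and $\mu^-$. They
satisfy the hypothesis of Lemma~\ref{lem:hide}, with $m^+-m^-=2d(Q)$. Choose
$\beta>0$ with $e<(1-2\beta)d(Q)$. In the cases $\pv(\pfa)\ge1-\beta$ and
$\pv(\pfa)\le\beta$, the values lie in two fixed intervals at distance
$2(1-2\beta)d(Q)>2e$. An algorithm with error $e$ would distinguish the two cases,
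which is impossible.

(2)~If $Q$ is separating, some rational $\psi$ has a strictly larger mean under
$Q(1)$ than under every $Q(v)$ with $v<1$. After an affine change of $\psi$, the
first mean is $1$ and the others lie in $[0,1)$. So the rewards of $G^Q$ are
detectable, and Theorem~\ref{thm:qual} gives the upper bound. For hardness, use
the reduction in that theorem with some $v\in V\setminus\{1\}$ as the reward of
the unsafe state. Until that state is reached, the signals are independent with
distribution $Q(1)$, so they do not help the controller.

If $Q$ is not separating, then $Q(1)=\sum_{v<1}\mu^-(v)Q(v)$ for a rational
distribution $\mu^-$ on $V\setminus\{1\}$. Let $\mu^+$ be concentrated on $1$.
Lemma~\ref{lem:hide} reduces the question whether $\pv(\pfa)=1$ to our problem.
\end{proof}

For example, let $V=\{0,1\}$. If $Q(0)\neq Q(1)$, then $d(Q)=0$ and $Q$ is
separating, so both problems can be solved. If $Q(0)=Q(1)$, then $d(Q)=\frac12$,
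and no algorithm improves on always answering $\frac12$.

\section{Conclusion}

We extended the decidability theorem of Chatterjee and Chmel\'ik to quantitative
constraints, up to the bias of the rewards, and to infinite-memory strategies for
detectable rewards. For every reward channel, we determined the approximation
threshold and the decidability of the qualitative problem. We also showed that
quantitative constraints raise the memory requirement from exponential to doubly
exponential.

Two questions remain open. Computing only the approximate value of an estimable
reward is EXPTIME-hard and possible in doubly exponential time, and we do not know
its exact complexity. We also do not determine whether an error of exactly $d(Q)$
is achievable for every channel with $d(Q)>0$.

\end{document}
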